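# A Two-Node Principle for Nonlinear and Non-Gaussian Structural Equation Models with Propagating Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a corrupted structural equation model (SEM), an outlier overrides the equation of one node and is passed on to its descendants. At a fixed outlier rate per node, almost every observation of a large graph is contaminated. This paper determines the breakdown point for families of mechanisms that are closed under fixing arguments and mixing, and shows that it is the same for every number of nodes $p\ge2$. Two settings are solved exactly. First, suppose that outliers depend only on the parents and that the mechanisms have common null sets. Then the graph is identifiable if and only if no two edge mechanisms can be contaminated into the two conditionals of one bivariate law. Second, suppose that outliers may depend on all earlier nodes, and that the mechanisms are continuous on a compact space, have finite entropy, and have at most $q$ parents. Then orderings can be certified if and only if a two-node gap is positive, and for a fixed gap and entropy, $O(q\log(ep/q))$ samples suffice. For uniformly nonlinear exponential family models with bounded parameters, the ordering survives an outlier rate proportional to the nonlinearity. A companion theorem treats linear SEMs with weights bounded above and below and errors from a compact family, without moment conditions. There, the ordering survives a rate proportional to the non-Gaussianity, whatever the degrees. Both rates have the optimal order, and outliers need not be separated from the genuine data.

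**Keywords:** breakdown point, causal discovery, compatible conditional distributions, directed acyclic graph, structural equation model

## 1. Introduction

An SEM can be learned from observational data only if its mechanisms are restricted. Known sufficient restrictions include equal error variances (Peters and Bühlmann, 2014), non-Gaussian errors (Shimizu et al., 2006) and nonlinearity (Hoyer et al., 2009). These results assume that every observation obeys every equation.

Park (n.d.) proposes a model in which an observation may violate some equations, and the resulting outliers feed into the remaining ones. He shows that a Gaussian linear SEM can be learned even when every observation contains an outlier. His guarantee requires a condition on the error variances and outliers that lie far from the genuine data. It also charges each node for the outliers of its children, and its sample bound restricts their fraction to $O(1/\log p)$. He leaves the removal of Gaussianity and linearity as an open problem.

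The underlying question is how much contamination a given identifiability assumption can bear in a large graph. One might expect the answer to tend to zero with $p$. A deep node almost always has a corrupted ancestor, so no marginal distribution need resemble its clean counterpart.

This paper shows that, for general families of mechanisms, the answer can be read off from two nodes. The results are as follows.

1. For outliers that depend only on the parents, the exact threshold for identifying the graph is the same for all $p\ge2$ (Theorem 4). This holds for every closed family with common null sets. On a finite state space, the threshold is $1-1/r$ for a nonlinear Perron eigenvalue $r$ (Proposition 8).
2. For outliers that depend on all earlier nodes, the exact threshold for certifying an ordering is again the same for all $p\ge2$ (Theorem 7). This holds for closed families under compactness, entropy and indegree conditions. An algorithm succeeds at every level below the threshold with a sample size logarithmic in $p$.
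3. For nonlinear exponential families with bounded parameters, and for linear non-Gaussian models with bounded weights and a compact error family, the tolerable rate is linear in the distance from the unidentifiable case (Theorems 11 and 13).

Recovering the parents from finite samples needs further conditions. These are given, and an example shows that some such condition is necessary.

Section 2 fixes notation and reviews earlier work, and Section 3 defines the outliers. Section 4 presents the identifiability condition, the algorithm and its guarantees. Section 5 gives examples, and Section 6 lists open problems. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Structural Equation Models with General Mechanisms

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(j)$ and child sets $\mathrm{Ch}(j)$. Let $\Pi^*$ be the set of its orderings, that is, the permutations that put parents before children. A set of nodes is *ancestral* if it contains the parents of all its members.

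Variables take values in a Polish space $\mathcal X$. A *mechanism* with $r\ge0$ arguments is a Markov kernel from $\mathcal X^r$ to $\mathcal X$. An SEM over a family $\mathcal M$ of mechanisms draws each $X_j$ from $K_j(\cdot\mid X_{\mathrm{Pa}(j)})$, where $K_j\in\mathcal M$ and the parents are listed by increasing label.

Fixing all arguments of a mechanism gives a law, and $\mathcal R$ denotes the set of these laws. Fixing all arguments but one gives an *edge kernel*, and $\mathcal E$ denotes the set of these kernels, assumed nonempty. Laws are also regarded as constant kernels. For a law $\mu$, put $\mu K=\int K(\cdot\mid x)\mu(dx)$. Total variation distance is written $\mathrm{TV}$.

**Definition 1** *The family $\mathcal M$ is* closed *if $\mathcal R\cup\mathcal E\subset\mathcal M$, and $\mu K\in\mathcal R$ for every $K\in\mathcal E$ and every law $\mu$.*

In a closed family, a source may be the output of a mechanism whose input is unobserved. Every family can be made closed without changing $\mathcal E$. Closedness is used only in the impossibility statements.

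### 2.2 Model Identifiability and Existing Algorithms

For clean data, Peters et al. (2011) prove that bivariate identifiability implies identifiability of the whole graph. Their device of freezing all but two variables is used throughout this paper. Their theorem does not address contamination or sample size.

Finite-sample results for nonlinear and non-Gaussian models usually assume a gap defined from the full $p$-variate distribution (Bühlmann et al., 2014; Wang and Drton, 2020; Oh et al., 2025; Deng et al., 2026). Propagating outliers can change that distribution almost completely. Daskalakis et al. (2025) avoid global conditioning assumptions for clean Gaussian models with equal variances.

Among robust methods, Cheng et al. (2018) treat a known graph with a small fraction of corrupted rows. Shah et al. (2026) and Francis and Chepuri (2026) allow heavy-tailed errors, which remain independent of the parents. Suhr et al. (2026) localize anomalies and separate propagating ones from measurement errors. The closest guarantee for structure learning that I know of is that of Park (n.d.).

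Two further ideas are borrowed. The first is the compatibility of conditional distributions (Besag, 1974; Arnold and Press, 1989), including its approximate versions (Arnold et al., 1999). The second is estimation by pairwise tests (Le Cam, 1973; Yatracos, 1985).

## 3. Corrupted SEMs

Fix $\varepsilon\in[0,1)$ and $\rho\ge0$. The data are $n$ rows $X^{(1)},\dots,X^{(n)}$, and $P_n$ denotes the average over rows.

**Definition 2**

(a) *An SEM has* local outliers *of level $\varepsilon$ if its rows are independent and each $K_j$ is replaced by $\widetilde K_j=(1-\varepsilon)K_j+\varepsilon Q_j$. Here $Q_j$ is an arbitrary kernel from the parents.*

(b) *An SEM has* adaptive outliers *of level $(\varepsilon,\rho)$ if its columns are generated as follows, in an unknown order $\pi\in\Pi^*$. At node $j$, each row receives a value drawn from $K_j(\cdot\mid X^{(i)}_{\mathrm{Pa}(j)})$ and is flagged with probability $\varepsilon$. These values and flags are independent given the past. An adversary who has seen everything so far then overwrites any of the flagged values, and at most $\rho n$ others.*

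Local outliers are the identically distributed version of the model of Park (n.d.), with arbitrary outlier laws. Adaptive outliers include them. They also allow row-specific laws, coordination between nodes, and replacement of values after inspection. The words "before" and "last" always refer to $\pi$.

Consider a linear SEM on a path. With probability $1-(1-\varepsilon)^\ell$, a node at depth $\ell$ has a flagged ancestor, through which the adversary can move it anywhere. A method therefore cannot rely on the distribution of the covariates. It can rely only on the fact that each node is, most of the time, freshly drawn from its own mechanism.

## 4. Algorithm and Robust Identifiability Condition

Let $P$ be a law on $\mathcal X^2$ with marginals $P_1,P_2$, and let $K,L$ be kernels with one argument. Write
$$P_1\otimes K=P_1(dx)K(dy\mid x),\qquad L\otimes P_2=L(dx\mid y)P_2(dy).$$

**Definition 3** *The pair $(K,L)$ is* $\varepsilon$-compatible *if some law $P$ satisfies both $P\ge(1-\varepsilon)P_1\otimes K$ and $P\ge(1-\varepsilon)L\otimes P_2$.*

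**Theorem 4 (Robust Identifiability Condition)** *Suppose that the laws in $\mathcal R$ have the same null sets. Consider SEMs over $\mathcal M$ with local outliers of level $\varepsilon$.*

(a) *If no pair in $\mathcal E\times\mathcal E$ is $\varepsilon$-compatible, then for every $p$ the corrupted distribution determines the graph.*

(b) *If some such pair is $\varepsilon$-compatible and $\mathcal M$ is closed, then for every $p\ge2$ there are two corrupted SEMs with the same distribution and an edge pointing in opposite directions.*

The proof, in Appendix A, adapts the argument of Peters et al. (2011). It uses exact conditional independences, which adaptive outliers destroy. The algorithm needs a quantitative condition instead.

Let $d_\varepsilon(P,Q)$ be the mass of the positive part of $(1-\varepsilon)Q-P$. Define the *two-node gap*
$$\Delta_\varepsilon=\inf_{K\in\mathcal E,\ L\in\mathcal E\cup\mathcal R}\ \inf_P\ \big\{d_\varepsilon(P,P_1\otimes K)+d_\varepsilon(P,L\otimes P_2)\big\}.\tag{1}$$
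It is nonincreasing in $\varepsilon$, satisfies $\Delta_\varepsilon\ge\Delta_0-2\varepsilon$, and does not involve $p$.

**Assumption 5** *The space $\mathcal X$ is compact. Every mechanism has at most $q$ arguments and is weakly continuous in them. For each $t>0$ there is a subfamily $\mathcal M_t$ of size at most $e^{H(t)}<\infty$ with the following property: every mechanism is uniformly within total variation $t$ of a member of $\mathcal M_t$ with the same number of arguments.*

Real variables are covered by taking $\mathcal X=[-\infty,\infty]$. In all bounds, $1\le q\le p$ without loss of generality.

A *candidate* is a triple $c=(j,A,K)$ with $j\notin A$, where $K\in\mathcal M_t$ has $|A|$ arguments. It lies *within* $S$ if $A\cup\{j\}\subset S$. For a function $u$, let $K_cu$ be obtained by integrating out $x_j$ against $K(\cdot\mid x_A)$, and put
$$D_cu=(1-\varepsilon)K_cu-u.$$
Two candidates $(j,A,K)$ and $(j',A',K')$ *conflict* if $j\in A'$ or $j'\in A$. In that case one of the two nodes has a child, so they cannot both be sinks.

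**Lemma 6 (Pointwise Certificates)** *Under Assumption 5, each ordered pair of candidates has a fixed measurable function $u_{cc'}$ of the coordinates in $A\cup A'\cup\{j,j'\}$, with values in $[0,1]$, such that at every point*
$$D_cu_{cc'}+D_{c'}u_{c'c}\ge\Delta_\varepsilon-t\qquad\text{if $c$ and $c'$ conflict},\tag{2}$$
$$D_cu_{cc'}+D_{c'}u_{c'c}=(1-\varepsilon)\,\mathrm{TV}\big(K(\cdot\mid x_A),K'(\cdot\mid x_{A'})\big)-\varepsilon\qquad\text{if }j=j'.\tag{3}$$
*For all other pairs, $u_{cc'}=0$.*

Because (2) holds at every point, it holds on average over every data set, wherever the outliers have pushed the covariates. This is why contamination does not accumulate along the graph.

For a candidate $c$ within $S$, define
$$\mathrm{Score}(c,S)=\max_{c'\text{ within }S}P_nD_cu_{cc'}.\tag{4}$$
Like the algorithm of Park (n.d.), the following procedure builds the ordering from its end.

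> **Algorithm 1: Robust SEM Learning**
>
> **Input:** the data matrix. Set $S=V$.
>
> **For** $r=p,p-1,\dots,1$:
> 1. Choose a candidate $c=(j,A,K)$ within $S$ that minimizes $\mathrm{Score}(c,S)$.
> 2. Set $\widehat\pi_r=j$ and $\widehat{\mathrm{Pa}}(j)=A$, and remove $j$ from $S$.
>
> **Output:** the ordering $\widehat\pi$ and the estimated parent sets.

The certificates can be chosen to depend only on the two mechanisms and the overlap pattern of their variables. For fixed $\mathcal M_t$, they therefore form a finite list that does not grow with $p$. Given this list, the algorithm evaluates functions $D_cu_{cc'}$ a total of $O(np^{2q+2})$ times.

### 4.1 Breakdown Point

The score also tests any proposed ordering. Let $\widehat\Pi$ consist of the permutations $\sigma$ such that, for each $r$, some candidate at node $\sigma_r$ within $S=\{\sigma_1,\dots,\sigma_r\}$ has $\mathrm{Score}(c,S)\le\rho+2t$.

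A set estimator *certifies the ordering* if $\pi\in\widehat\Pi\subset\Pi^*$. It is then a confidence set in the spirit of Wang et al. (2023) that contains no invalid ordering.

**Theorem 7 (Exact Breakdown Point)** *Suppose that Assumption 5 holds, and consider SEMs over $\mathcal M$ with adaptive outliers of level $(\varepsilon,\rho)$.*

(a) *Let $0<t\le(\Delta_\varepsilon-2\rho)/6$ and*
$$n\ge t^{-2}\big\{2q\log(ep/q)+H(t)+\log(3/\alpha)\big\}.\tag{5}$$
*Then, with probability at least $1-\alpha$, both $\pi$ and $\widehat\pi$ belong to $\widehat\Pi$, and $\widehat\Pi\subset\Pi^*$.*

(b) *Let $\mathcal M$ be closed and $\Delta_\varepsilon=0$. For all $p\ge2$ and all $n$, every set estimator fails to certify the ordering with worst-case probability at least $1/2$, even if $\rho=0$. If the infimum in (1) is zero already over $L\in\mathcal E$, the same bound holds for estimating a single member of $\Pi^*$.*

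Under their respective assumptions, Theorems 4 and 7 give the two breakdown points of a closed family:
$$\varepsilon_{\rm loc}=\inf\{\varepsilon:\text{some pair in }\mathcal E\times\mathcal E\text{ is $\varepsilon$-compatible}\},\qquad \varepsilon_{\rm ad}=\inf\{\varepsilon:\Delta_\varepsilon=0\}.$$
Here $\inf\emptyset=1$, and $\varepsilon_{\rm ad}\le\varepsilon_{\rm loc}$. Neither number depends on $p$. On a finite state space, compatibility reduces to an eigenvalue problem.

**Proposition 8** *Let $\mathcal X$ be finite, and let $K,L$ have positive entries. The map*
$$\Phi(P)(x,y)=\max\{P_1(x)K(y\mid x),\ P_2(y)L(x\mid y)\}$$
*has a positive eigenvector with an eigenvalue $r\in[1,2]$. The pair $(K,L)$ is $\varepsilon$-compatible if and only if $\varepsilon\ge1-1/r$.*

### 4.2 Theoretical Guarantees

#### 4.2.1 Parent Recovery

Recovering the parents requires each parent to vary given the others. The following overlap condition ensures this. It makes the tolerance depend on the indegree, but not on $p$ or the outdegree.

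**Corollary 9** *In Theorem 7(a), suppose that there are a law $\lambda$ and constants $\zeta,\kappa_0>0$ such that*

- *every law in $\mathcal R$ is at least $\zeta\lambda$, and*
- *$\int\mathrm{TV}(K(\cdot\mid x),\nu)\,\lambda(dx)\ge\kappa_0$ for all $K\in\mathcal E$ and all laws $\nu$.*

*If $\varepsilon+\rho+t\le(\zeta/2)^{2q}\kappa_0/11$, then Algorithm 1 returns $G$ with probability at least $1-\alpha$.*

#### 4.2.2 Nonlinear Models

Let $\lambda$ be a nondegenerate law on a bounded set $J\subset\mathcal X\cap\mathbb R$, with mean $\bar y$ and variance $v$. Put $B=\sup_{y\in J}|y-\bar y|/v$.

**Assumption 10** *On $J$, every law in $\mathcal R$ has a $\lambda$-density with values in $[\zeta,1/\zeta]$. For $x,y\in J$, every $K\in\mathcal E$ has density $\exp\{\theta_K(x)y+a_K(x)+b_K(y)\}$, with bounded measurable $\theta_K,a_K,b_K$. Moreover,*
$$\inf_{s_0,s_1\in\mathbb R}\int|\theta_K(x)-s_0-s_1x|\,\lambda(dx)\ge\kappa>0.$$

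The first two conditions cover Poisson models with rates bounded above and below. They also cover $X_j=f_j(X_{\mathrm{Pa}(j)})+N(0,\sigma_j^2)$, with uniformly bounded $f_j$ and unknown, unequal variances bounded above and below. The last condition asks for nonlinearity in each parent at every value of the other parents.

**Theorem 11** *Under Assumption 10, $\Delta_0\ge\zeta^2\kappa/(4B)$, and the two conditions listed in Corollary 9 hold with $\kappa_0=\zeta\kappa/(4B)$. If Assumption 5 also holds, Theorem 7(a) therefore applies with $t=\zeta^2\kappa/(48B)$ whenever*
$$\varepsilon+\rho\le\zeta^2\kappa/(16B).$$

#### 4.2.3 Linear Non-Gaussian Models

Linear mechanisms with unbounded covariates do not satisfy Assumption 5. The same algorithm handles them with a different score.

Let $\varphi_F$ be the characteristic function of a law $F$. Measure non-Gaussianity by
$$\gamma(F)=\inf_{\mu\in\mathbb R,\ \sigma\ge0}\ \sup_{|s|\le1}\big|\varphi_F(s)-e^{\mathrm i\mu s-\sigma^2s^2/2}\big|.$$
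Fix $\beta,\delta\in(0,1]$ and a weakly compact set $\mathcal F$ of laws on $\mathbb R$ that contains no point mass. No moments or densities are required.

**Assumption 12** *The mechanisms are $X_j=b_j^\top X+e_j$ with $e_j\sim F_j\in\mathcal F$. Each $b_j$ has at most $q$ nonzero entries, all with modulus in $[\beta,1/\beta]$. Every node that has a parent satisfies $\gamma(F_j)\ge\delta$.*

Given $t\in(0,1]$ and $\Lambda\ge1$, choose $z_t\ge1$ such that $F(|x|>z_t)\le t$ for all $F\in\mathcal F$. Put
$$\omega=8\Lambda z_t/(\beta t),\qquad h(x)=e^{\mathrm ix}\,\mathbf 1\{|x|\le\omega\}.$$
A candidate within $S$ is now a triple $c=(j,a,F)$ with $j\in S$ and $F\in\mathcal F$. The weight vector $a$ is restricted as in Assumption 12, and its support, the proposed parent set, lies in $S\setminus\{j\}$. Define
$$\mathrm{Score}(c,S)=\sup_{|s|\le\Lambda}\ \sup_w\ \Big|P_n\Big[h(w^\top X)\big(e^{\mathrm is(X_j-a^\top X)}-\varphi_F(s)\big)\Big]\Big|,\tag{6}$$
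where $w$ has at most $4q$ nonzero entries, all in $S\setminus\{j\}$. Algorithm 1 now selects any candidate whose score is within $t$ of the infimum.

**Theorem 13** *There are positive constants $\Lambda,c_0,C_0$, depending only on $\mathcal F$ and $\beta$, with the following property. Suppose that Assumption 12 holds, that the outliers are adaptive with $\varepsilon+\rho\le t\le c_0\delta$, and that*
$$n\ge C_0t^{-2}\big\{q\log(ep\omega/q)+\log(1/\alpha)\big\}.$$
*Then, with probability at least $1-\alpha$, Algorithm 1 with the score (6) satisfies both statements below.*

(a) *$\widehat\pi\in\Pi^*$.*

(b) *If $\max_kP_n|X_k|\le M$, and $t$ is below a positive constant depending only on $(\mathcal F,\beta,q,M)$, then the estimated graph is $G$.*

In part (a), the tolerable rate $c_0\delta$ does not depend on the dimension, the indegree, the outdegree, the condition number or the size of the outliers.

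## 5. Examples

The first example computes a breakdown point. The other three show the limits of the results in Section 4.2.

**Example 14 (A closed form).** On the integers modulo $k$, let $X_j=a_j+\sum_{l\in\mathrm{Pa}(j)}X_l+N_j$. The shifts $a_j$ are arbitrary, and the $N_j$ are independent copies of a variable $N$ with full support. Close the family by adding mixtures as source laws.

For edge kernels with shifts $a$ and $a'$, let $P(x,y)$ be proportional to
$$\max\{\Pr(N+a=y-x),\ \Pr(-N-a'=y-x)\}.$$
Its marginals are uniform, so it is an eigenvector of $\Phi$ with eigenvalue $1+\mathrm{TV}(N+a,-N-a')$. Hence, for every $p\ge2$,
$$\varepsilon_{\rm loc}=\frac{s}{1+s},\qquad s=\min_a\mathrm{TV}(N,a-N).$$
For $k=3$ and error probabilities $(0.6,0.3,0.1)$, the breakdown point is exactly $1/6$.

**Example 15 (The order $\kappa$ is optimal).** Let $K(\cdot\mid x)=N(sf(x),1)$, where $0<s<1$, $|f|\le1$, and $f$ is continuous and not affine on $J=[-1,1]$. With $\lambda$ uniform, $\kappa$ is proportional to $s$. The pointwise maximum of the $N(m,1)$ densities over $|m|\le s$ has integral $1+2s/\sqrt{2\pi}\le1+s$. Let $\nu$ be its normalization. Then $\nu\otimes\nu$ shows that $(K,K)$ is $s$-compatible. Any closed family containing $K$ therefore breaks down at a rate $O(\kappa)$.

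**Example 16 (The order $\delta$ is optimal).** Let the density of $F_\varepsilon$ be $1+\varepsilon\sin x$ times that of $N(0,3/4)$. Take $X_1\sim N(0,1)$ and $X_2=X_1/2+e$ with $e\sim F_\varepsilon$. Since $(1-\varepsilon)F_\varepsilon\le N(0,3/4)$, local outliers of level $\varepsilon$ can produce the standard bivariate normal law with correlation $1/2$. By symmetry, the reversed model can produce the same law.

On the other hand,
$$\varphi_{F_\varepsilon}(s)=e^{-3s^2/8}\big\{1+\mathrm i\varepsilon e^{-3/8}\sinh(3s/4)\big\}.$$
The third difference of its logarithm over the points $-1,-\frac13,\frac13,1$ has exact order $\varepsilon$, whereas it vanishes for a Gaussian law. Thus $\gamma(F_\varepsilon)$ is at least a constant multiple of $\varepsilon$ for small $\varepsilon$. The rate $c_0\delta$ in Theorem 13 cannot be improved beyond a constant factor in general.

**Example 17 (Unrestricted outliers can hide a parent).** Let all errors be Laplace. Take a source $1$ and a path $2\to\dots\to p-1$ with unit weights. Compare the two equations
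$$X_p=X_1+X_{p-1}+e_p\qquad\text{and}\qquad X_p=(1+1/k)X_{p-1}+e_p.$$
In each row, the adversary adds $kX_1$ to the first flagged value on the path. If there is such a value, then $X_{p-1}=kX_1+\sum_{l=2}^{p-1}e_l$. The two conditional means then differ only by $k^{-1}\sum_le_l$.

As $k\to\infty$, the total variation between the two data distributions is at most $n(1-\varepsilon)^{p-2}+o(1)$. So without a condition such as that of Theorem 13(b), graph recovery needs exponentially many samples, although the ordering needs only $O(\log p)$.

## 6. Discussion and Future Works

For the closed families studied here, a large graph tolerates exactly the outlier rate that two nodes tolerate. Nonlinearity and non-Gaussianity thus remain usable when essentially every observation is contaminated and the outliers cannot be recognized individually.

The results have several limits. They do not cover Gaussian linear models identified by their error variances, where identifiability can rest on restricting the source laws. In that respect they complement the result of Park (n.d.). The adversary may not see nodes that have yet to be generated. The constants in Theorem 13 come from a compactness argument and are not explicit.

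The cost of Algorithm 1 is exponential in $q$, and no efficient implementation of the score (6) is offered. It also remains open when a single valid ordering can be estimated, without certification, under adaptive outliers with $\varepsilon_{\rm ad}<\varepsilon<\varepsilon_{\rm loc}$.

## Appendix A. Proof for Theorem 4

**(a)** Fix $\lambda\in\mathcal R$. We first show:

$(*)$ There are no $K\in\mathcal E$ and law $\nu$ with $\nu\ge(1-\varepsilon)K(\cdot\mid x)$ for $\lambda$-almost every $x$.

Suppose there were. Since $K(\cdot\mid x)\ll\lambda$, the inequality still holds after replacing $\nu$ by its normalized $\lambda$-absolutely continuous part. Then $\nu\otimes\nu$ makes $(K,K)$ an $\varepsilon$-compatible pair, a contradiction.

Now let $(G,\widetilde K)$ and $(G',\widetilde K')$ generate the same law $P$, and fix an ordering $\pi$ of $G$. Let $j$ be a sink of $G'$, with parent set $A$ in $G'$. Let $m$ be the last element of $\{j\}\cup A\cup\mathrm{Ch}(j)$, where children refer to $G$.

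Suppose that $m\ne j$. Let $Z$ collect the variables before $m$, other than $X_j$. The law of $X_m$ given $(Z,X_j)$ is $\widetilde K_m$, and the law of $X_j$ given $(Z,X_m)$ is $\widetilde K'_j$. For almost every $z$, the law of $(X_j,X_m)$ given $Z=z$ therefore shows that the sections of $K_m$ and $K'_j$ at $z$ are $\varepsilon$-compatible.

It follows that exactly one of $m\in\mathrm{Ch}(j)$ and $m\in A$ holds. One of the two conditional kernels is then constant, so $X_j$ and $X_m$ are independent given $Z=z$. The constant kernel is at least $1-\varepsilon$ times a law equivalent to $\lambda$. Hence the other corrupted kernel equals a fixed law at $\lambda$-almost every argument. This contradicts $(*)$.

So $m=j$, and $j$ is a sink of $G$ too. Both $\widetilde K_j$ and $\widetilde K_j'$ are versions of the law of $X_j$ given all other variables. The law of those variables is at least $(1-\varepsilon)^{p-1}$ times their clean law, which is equivalent to $\lambda^{\otimes(p-1)}$. The two kernels thus agree $\lambda^{\otimes(p-1)}$-almost everywhere. If some node were a parent of $j$ in only one graph, Fubini's theorem would give a section that contradicts $(*)$. The parent sets are therefore equal. Delete $j$ and use induction on $p$.

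**(b)** Let $P$ witness the compatibility of $K,L\in\mathcal E$. Then $P_1\ge(1-\varepsilon)P_2L$, and $P_2L\in\mathcal R$ by closedness. A version of $P(dy\mid x)$ is at least $(1-\varepsilon)K(dy\mid x)$ for all $x$. Thus $P$ is a corrupted SEM on $1\to2$. By symmetry, it is also one on $2\to1$. Add $p-2$ isolated nodes. ∎

## Appendix B. Proof for Lemma 6

Let $c$ and $c'$ conflict, and put $U=A\cup A'\cup\{j,j'\}$. For a law $P$ on $\mathcal X^U$ and continuous $u,u':\mathcal X^U\to[0,1]$, set
$$\Psi(P;u,u')=\int(D_cu+D_{c'}u')\,dP.$$
By Assumption 5, the integrand is continuous. Thus $\Psi$ is affine and weakly continuous in $P$, which ranges over a compact convex set. It is also affine and norm continuous in $(u,u')$, which ranges over a convex set. Under these conditions, the minimax theorem (Sion, 1958) gives
$$\sup_{u,u'}\min_P\Psi=\min_P\sup_{u,u'}\Psi.$$

Let $PK_c$ be the law obtained from $P$ by redrawing coordinate $j$ from $K$. By regularity of measures, the supremum on the right equals $d_\varepsilon(P,PK_c)+d_\varepsilon(P,PK_{c'})$.

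The laws $P$, $PK_c$ and $PK_{c'}$ have the same marginal for $z=x_{U\setminus\{j,j'\}}$. So each term is the integral over $z$ of the corresponding term for the conditional law of $(x_j,x_{j'})$. At each $z$, one of the sections of $K$ and $K'$ belongs to $\mathcal E$, and the other to $\mathcal E\cup\mathcal R$. By (1), the sum of the two conditional terms is at least $\Delta_\varepsilon$.

Consequently, some $(u,u')$ satisfies $\Psi\ge\Delta_\varepsilon-t$ for all $P$. Taking point masses for $P$ gives (2).

If $j=j'$, take jointly measurable densities $k,k'$ of the two kernels with respect to their sum. Set $u_{cc'}=\mathbf 1\{k>k'\}+\frac12\mathbf 1\{k=k'\}$ and $u_{c'c}=1-u_{cc'}$. Then $K_cu_{cc'}+K_{c'}u_{c'c}=1+\mathrm{TV}(K,K')$, which gives (3). ∎

## Appendix C. Proof for Theorem 7

**(a)** Let $u$ be a fixed function with values in $[0,1]$ that depends only on node $m$ and the nodes before it. With probability at least $1-e^{-2nt^2}$,
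$$P_nu\ge(1-\varepsilon)P_nK_mu-\rho-t.\tag{7}$$
To see this, condition on the past. In each row, evaluate $u$ at the freshly drawn value, and multiply it by the indicator that the row is not flagged. These products are independent, lie in $[0,1]$, and have means $(1-\varepsilon)K_mu(X^{(i)})$. Whatever the adversary does, $P_nu$ is at least their average minus $\rho$. Hoeffding's inequality gives (7).

Let $c^*(m)$ be a candidate at node $m$ with the true parent set and a mechanism within $t$ of $K_m$. The number of candidates is at most $N=p(ep/q)^qe^{H(t)}$, and $\log N\le2q\log(ep/q)+H(t)$. By (5), any $3N^2$ instances of (7) hold simultaneously with probability at least $1-\alpha$.

Use at most $N^2$ of these instances for the functions $u_{c^*(m)c}$, where $c$ involves no node after $m$. On the resulting event, all such pairs satisfy
$$P_nD_{c^*(m)}u_{c^*(m)c}\le\tau:=\rho+2t.\tag{8}$$
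Let $S$ be any nonempty ancestral set.

*Completeness.* If $m$ is the last node of $S$, then $c^*(m)$ lies within $S$, and (8) gives $\mathrm{Score}(c^*(m),S)\le\tau$.

*Soundness.* Let $c=(j,A,K)$ lie within $S$, with $\mathrm{Score}(c,S)\le\tau$. Let $m$ be the last element of $\{j\}\cup A\cup(\mathrm{Ch}(j)\cap S)$, and suppose that $m\ne j$. Then $c^*(m)$ lies within $S$ and conflicts with $c$. Moreover, $c$ involves no node after $m$. Averaging (2) over the rows and using (8) yields
$$\Delta_\varepsilon-t\le2\tau=2\rho+4t,$$
contrary to the choice of $t$. Hence $m=j$. That is, $j$ has no child in $S$, and all of $A$ comes before $j$. In particular, $S\setminus\{j\}$ is ancestral.

Completeness, applied to the initial segments of $\pi$, gives $\pi\in\widehat\Pi$. Soundness and backward induction from $S=V$ give $\widehat\Pi\subset\Pi^*$. Together they show that every step of Algorithm 1 has score at most $\tau$ and leaves an ancestral set. Hence $\widehat\pi\in\widehat\Pi$.

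**(b)** Suppose that laws $P$ and $Q$ have $d=d_\varepsilon(P,Q)>0$. The positive part of $P-(1-\varepsilon)Q$ has mass $\varepsilon+d$. Therefore
$$P'=(1-\varepsilon)Q+\frac{\varepsilon}{\varepsilon+d}\big(P-(1-\varepsilon)Q\big)_+\tag{9}$$
is an $\varepsilon$-contamination of $Q$ with $\mathrm{TV}(P,P')=d$. If $d=0$, take $P'=P$.

Given $\eta>0$, choose $K,L,P$ in (1) whose two terms satisfy $d_1+d_2\le\eta$. Model I has the order $(1,2)$, the source law $P_2L$, and the edge $1\to2$ with mechanism $K$. Apply (9) to $P(dy\mid x)$ and $K(dy\mid x)$ for each $x$, at an average cost $d_1$. Apply it also to $P_1$ and $P_2L$, at a cost of at most $d_2$. This gives a corruption of Model I whose row law is within $\eta$ of $P$.

Model II has the order $(2,1)$, the source law $P_1K$ at node 2, and the mechanism $L$ at node 1. It has the edge $2\to1$ if $L\in\mathcal E$, and no edge otherwise. In either case, adaptive outliers at node 1 may depend on $X_2$. So Model II also has a corruption within $\eta$ of $P$.

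Append the same isolated nodes to both models. The two data distributions are within total variation $2n\eta$. Certification requires the generating order of Model II to be in the estimated set under Model II, and outside it under Model I. The two failure probabilities thus sum to at least $1-2n\eta$. If $L\in\mathcal E$, the models have no ordering in common, so the same bound holds for estimating a single ordering. Let $\eta\to0$. ∎

## Appendix D. Proofs for Proposition 8 and Corollary 9

**Proposition 8.** For a law $P$, the mass of $\Phi(P)$ lies in $[1,2]$. Brouwer's theorem, applied to the normalized map, gives a law $P^0$ with $\Phi(P^0)=rP^0$ and $r\in[1,2]$. Any law that dominates a positive multiple of its own image has positive marginals, and hence positive entries. In particular, $P^0$ is positive.

Compatibility means that $P\ge(1-\varepsilon)\Phi(P)$ for some law $P$. If $(1-\varepsilon)r\le1$, then $P^0$ is such a law. Conversely, given such a $P$, put $s=\min P/P^0>0$. Monotonicity and homogeneity of $\Phi$ give $P\ge(1-\varepsilon)rsP^0$. Hence $(1-\varepsilon)r\le1$. ∎

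**Corollary 9.** The hypothesis implies $\varepsilon\le1/2$. Consider a candidate $c=(j,A,K)$ with $A\ne\mathrm{Pa}(j)$. Let $g$ be the total variation between the mechanisms of $c$ and $c^*(j)$. It is a function of at most $2q$ coordinates. One of them is an argument of only one of the two mechanisms, so the integral of $g$ against the product of copies of $\lambda$ is at least $\kappa_0$.

Put $g_0=g$. Obtain $g_{l+1}$ by integrating the last remaining coordinate of $g_l$ against $\lambda$. Applying (7) at that coordinate gives
$$P_ng_l\ge(\zeta/2)P_ng_{l+1}-\rho-t.$$
Over all candidates, this uses at most $2qN\le2N^2$ further instances of (7), which Appendix C allows. Iterating,
$$P_ng\ge(\zeta/2)^{2q}\kappa_0-2(\rho+t).$$

Suppose that Algorithm 1 selects $c$. By soundness, $A$ comes before $j$, so (8) applies with $m=j$. Averaging (3) gives $(1-\varepsilon)P_ng\le\varepsilon+2\tau$, and hence $P_ng\le2\varepsilon+4\rho+8t$. The two bounds imply $(\zeta/2)^{2q}\kappa_0\le10(\varepsilon+\rho+t)$, a contradiction. ∎

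## Appendix E. Proof for Theorem 11

The proof quantifies the classical fact that compatible conditionals from exponential families have a bilinear interaction (Besag, 1974).

Take $K,L,P$ as in (1) with $\varepsilon=0$. The two terms $d_1,d_2$ are then total variation distances. Put $\mu=P_2L$ and $\nu=P_1K$. Marginalization gives $\mathrm{TV}(\mu,P_1)\le d_2$ and $\mathrm{TV}(\nu,P_2)\le d_1$. Hence
$$\mathrm{TV}(\mu\otimes K,\ L\otimes\nu)\le2(d_1+d_2).$$

On $J^2$, these two laws have densities $f_1,f_2\ge\zeta^2$ with respect to $\lambda\otimes\lambda$. Consequently,
$$\iint|\log(f_1/f_2)|\,d\lambda\,d\lambda\le4(d_1+d_2)/\zeta^2.$$
Set $\theta_L=0$ if $L\in\mathcal R$. For some bounded functions $a$ and $b$,
$$\log(f_1/f_2)=\theta_K(x)y-\theta_L(y)x+a(x)+b(y).$$

The function $w(y)=(y-\bar y)/v$ satisfies $\int w\,d\lambda=0$, $\int yw\,d\lambda=1$ and $|w|\le B$. Integrating the last display against $w(y)\lambda(dy)$ leaves $\theta_K(x)$ minus an affine function of $x$. Therefore $\kappa\le4B(d_1+d_2)/\zeta^2$, which is the bound on $\Delta_0$.

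The same integration, applied to the log ratio of the densities of $K(\cdot\mid x)$ and $K(\cdot\mid x')$, gives
$$\mathrm{TV}\big(K(\cdot\mid x),K(\cdot\mid x')\big)\ge\zeta\,|\theta_K(x)-\theta_K(x')|/(2B).$$
The average of the right side under $\lambda\otimes\lambda$ is at least $\zeta\kappa/(2B)$. The triangle inequality through any fixed law gives the stated $\kappa_0$. The lower bound $\zeta\lambda$ on laws in $\mathcal R$ is part of Assumption 10. The last assertion follows from $\Delta_\varepsilon\ge\Delta_0-2\varepsilon$. ∎

## Appendix F. Proof for Theorem 13

Two published results are used.

- **Darmois–Skitovich theorem** (Kagan et al., 1973). If two linear forms in two independent variables are independent, and all four coefficients are nonzero, then both variables are Gaussian, possibly degenerate.
- **Whitney's theorem** (Whitney, 1957). If all equal-step third differences of a continuous real function on a compact interval are at most $\eta$ in modulus, then the function is uniformly within $C\eta$ of a polynomial of degree at most two. The constant $C$ is absolute.

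The next lemma uses the usual finite-difference method for the first theorem. Related stability bounds for sums and differences appear in Mahvari and Kramer (2023).

**Lemma 18** *There are $\Lambda\ge1$ and $c_1>0$, depending only on $\mathcal F$ and $\beta$, with the following property. Let $a$ and $b$ each be zero or have modulus in $[\beta,1/\beta]$, and not both be zero. For real random variables $R,\xi,\xi'$, put*
$$T=R+a\xi,\qquad W=\xi+bR,\qquad W'=\xi'-R.$$
*Suppose that $F,F',F''\in\mathcal F$ satisfy, for all $|s|,|u|,|v|\le\Lambda$,*
$$\begin{aligned}
\big|\mathbb E\,e^{\mathrm i(uT+v\xi')}\big(e^{\mathrm is\xi}-\varphi_F(s)\big)\big|&\le\eta,\\
\big|\mathbb E\,e^{\mathrm i(uW+vW')}\big(e^{\mathrm isR}-\varphi_{F'}(s)\big)\big|&\le\eta,\\
\big|\mathbb E\,e^{\mathrm is\xi'}-\varphi_{F''}(s)\big|&\le\eta.
\end{aligned}\tag{10}$$
*Then $\eta\ge c_1\gamma(F)$ if $b\ne0$, and $\eta\ge c_1$ if $b=0$.*

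**Proof.** Otherwise, there is a sequence of counterexamples with $\Lambda=k$ and $c_1=1/k$. Since $\gamma\le2$, we have $\eta\to0$ along it. Pass to a subsequence on which $a,b,F,F',F''$ converge. By (10) and Lévy's continuity theorem, the laws of $\xi,R,\xi'$ converge to members of $\mathcal F$. The joint laws are then tight, and converge along a further subsequence.

In the limit, $\xi$ is independent of $(T,\xi')$, and $R$ is independent of $(W,W')$. Neither $\xi$ nor $R$ is constant, and $(a,b)\ne(0,0)$.

We use a simple fact: if $U$ is independent of $Y$ and also of $Y+rU$, where $r\ne0$, then $U$ is constant. Indeed, factoring the joint characteristic function of $(U,Y+rU)$ at $(-rx,x)$ gives $|\varphi_U(rx)|=1$ for all small $x$. This fact excludes three cases in the limit.

- If $b=0$, then $\xi=W$ is independent of $T$ and of $R=T-a\xi$. So $\xi$ is constant.
- If $a=0$, then $R=T$ is independent of $\xi$ and of $\xi+bR$. So $R$ is constant.
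- If $ab=1$, then $W=bT$. Thus $T$ is independent of $-a\xi$ and of $T-a\xi$, and is constant. Now $R=T-a\xi$ is independent of $\xi'$ and of $\xi'-R$. So $R$ is constant.

Hence the limiting forms $R=T-a\xi$ and $W=bT+(1-ab)\xi$ have four nonzero coefficients. By the Darmois–Skitovich theorem, the limits of $T,\xi,R,W$ are Gaussian.

Return to the sequence, where now $b\ne0$ for large $k$. On any fixed square centred at the origin, (10) gives, for large $k$,
$$\big|\varphi_T(s+bu)\,\varphi_F(-as+(1-ab)u)-\varphi_{F'}(s)\,\varphi_W(u)\big|\le2\eta.$$
The four factors converge uniformly on the square to functions without zeros. Let $\psi$ denote their continuous logarithms, taken to vanish at the origin. Then
$$\psi_T(s+bu)+\psi_F(-as+(1-ab)u)-\psi_{F'}(s)-\psi_W(u)=O(\eta),$$
with a constant independent of $k$.

Starting from $(s,u)=(-bx,x)$, take differences with the three increments
$$(-r/a,\,0),\qquad(0,\,r/(1-ab)),\qquad(-br,\,r).$$
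They remove $\psi_W$, $\psi_{F'}$ and $\psi_T$, respectively. Each moves the argument of $\psi_F$, which starts at $x$, by $r$. If the square is large enough, all third differences of $\psi_F$ on $[-1,1]$ are therefore $O(\eta)$.

Apply Whitney's theorem to the real part of $\psi_F$, which is even, and to the imaginary part, which is odd. Since $\psi_F(0)=0$, there are real $\mu,\varsigma$ with
$$\psi_F(x)=\mathrm i\mu x-\varsigma x^2/2+O(\eta)\qquad\text{on }[-1,1].$$
The limit of $F$ is a nondegenerate Gaussian law, so $\varsigma>0$ for large $k$. Exponentiating gives $\gamma(F)=O(\eta)$. This contradicts $\eta<\gamma(F)/k$. ∎

To prove the theorem, take $\Lambda$ from Lemma 18. Write $\xi_m=X_m-b_m^\top X$ for the true residuals, and put $\varphi_m=\varphi_{F_m}$.

**Step 1: a uniform bound.** We claim that, with probability at least $1-\alpha$,
$$\big|P_n\big[h(w^\top X)(e^{\mathrm is\xi_m}-\varphi_m(s))\big]\big|\le C_1t\tag{11}$$
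for all $m$, all $|s|\le\Lambda$, and all $w$ supported on at most $4q$ nodes before $m$. Here $C_1$ is an absolute constant.

Condition on the past of $m$. By Hoeffding's inequality, outside an event of probability $2e^{-2nt^2}$, at most $3tn$ values are overwritten and at most $2tn$ clean errors exceed $z_t$ in modulus. Each of the following changes then alters the left side of (11) by $O(t)$:

- replacing $\xi_m$ by the clean error;
- rounding $s$ to a grid of mesh $t/z_t$;
- replacing $h$ by a step function $h_0$ with $|h_0|\le1$, $|h-h_0|\le t$ and $k\le2\omega/t+2$ breakpoints.

There are at most $(ep/q)^{4q}$ supports for $w$. For each support, the vector $(h_0(w^\top X^{(i)}))_{i\le n}$ is determined by a face of an arrangement of at most $nk$ hyperplanes in dimension at most $4q$. It thus takes at most $(enk/(2q))^{4q}$ values.

For each such vector and each grid point, the summands are independent, centred and bounded by 2. Their average exceeds $2t$ in modulus with probability at most $4e^{-nt^2/8}$. Both $\log k$ and the logarithm of the grid size are $O(\log\omega)$. Since $\omega\ge8/t$, the sample size condition also makes $q\log(n/q)$ a small multiple of $nt^2$ when $C_0$ is large. A union bound proves the claim. We work on this event from now on.

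**Step 2: the ordering.** Let $S$ be ancestral. By (11), its last node, with its true weights and error law, has score at most $C_1t$. The selected candidate $(j,a,F)$ therefore has score at most $\eta_1=(C_1+1)t$. Put $R=X_j-a^\top X$.

Take $w=0$ in (6) and (11). On $[-1,1]$, the empirical characteristic functions of $R$ and of each $\xi_m$ are then within $\eta_1$ of those of members of $\mathcal F$. For any such variable $Y$, the standard truncation inequality with $u=t/z_t$ gives
$$P_n(|Y|>2/u)\le\frac1u\int_{-u}^u\big|1-P_ne^{\mathrm isY}\big|\,ds\le2(\eta_1+3t).$$
Consider a linear combination of at most three such variables, with absolute coefficients summing to at most $4\Lambda/\beta$. It lies in $[-\omega,\omega]$ outside a fraction $O(t)$ of the rows. For these combinations, $h(x)$ may be replaced by $e^{\mathrm ix}$ in (6) and (11), at a cost $O(t)$.

Let $m$ be the last element of $\{j\}\cup\mathrm{supp}(a)\cup(\mathrm{Ch}(j)\cap S)$, and suppose that $m\ne j$. Let $b$ be the $j$th entry of $b_m$, so that $(a_m,b)\ne(0,0)$. Two cancellations occur.

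- The forms $T=R+a_m\xi_m$ and $\xi_j$ involve only nodes before $m$, because $X_m$ cancels in $T$.
- The forms $W=\xi_m+bR$ and $W'=\xi_j-R$ involve only nodes in $S\setminus\{j\}$, because $X_j$ cancels in both.

Each pair involves at most $3q+1\le4q$ nodes. So (11) and the score bound give (10) for the empirical law of $(R,\xi_m,\xi_j)$. The scalars are $(a_m,b)$, the three laws are $(F_m,F,F_j)$, and $\eta=C_2t$ for an absolute constant $C_2$.

If $b\ne0$, then $m$ has a parent and $\gamma(F_m)\ge\delta$. In both cases, Lemma 18 gives $C_2t\ge c_1\delta$. This is impossible when $c_0<c_1/C_2$. Hence $m=j$. So $j$ has no child in $S$, and $\mathrm{supp}(a)$ comes before $j$. Induction proves part (a).

**Step 3: the parents.** Put $d=b_j-a$ and $Y=d^\top X=R-\xi_j$. This form involves at most $2q$ nodes of $S$, all before $j$. Let $\widehat\varphi$ be its empirical characteristic function. For $|s|\le1$, the score bound and (11) give
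$$\varphi_j(s)=\widehat\varphi(-s)\varphi_F(s)+O(t),\qquad\varphi_F(s)=\widehat\varphi(s)\varphi_j(s)+O(t).$$
Hence $|\varphi_j(s)|\,(1-|\widehat\varphi(s)|^2)=O(t)$.

There are $s_0\in(0,\beta/2]$ and $c_2>0$ such that every characteristic function $\varphi$ from $\mathcal F$ satisfies
$$1/2\le|\varphi(x)|\le1-c_2x^2\qquad\text{for }|x|\le2s_0/\beta.$$
The lower bound follows from tightness. For the upper bound, let $D$ be the difference of two independent errors with the same law. Then $1-|\varphi(x)|^2\ge\frac{x^2}{3}\mathbb E[D^2\mathbf 1\{|xD|<1\}]$. For small $|x|$, compactness and the absence of point masses bound this expectation below uniformly. In particular, $1-|\widehat\varphi(s_0)|=O(t)$.

Fix $k\in\mathrm{supp}(d)$, and write
$$Y=T_k+d_k\xi_k+\sum_{l\text{ after }k}d_lX_l.$$
The form $T_k$ involves at most $3q$ nodes, all before $k$, and $P_n|T_k|\le6qM/\beta^2$. Apply (11) at node $k$ with $w^\top X=s_0T_k$ and $s=s_0d_k$. Removing the truncation by Markov's inequality gives
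$$|\widehat\varphi(s_0)|\le|\varphi_k(s_0d_k)|+C_3t+M\sum_{l\text{ after }k}|d_l|,$$
where $C_3$ depends only on $(\beta,q,M)$. After enlarging $C_3$, it follows that
$$c_2s_0^2d_k^2\le C_3t+M\sum_{l\text{ after }k}|d_l|.$$

Backward induction over the at most $2q$ indices bounds $\max_k|d_k|$ by a function of $(t,\mathcal F,\beta,q,M)$ that tends to zero with $t$. For small $t$, this bound is below $\beta$. A node in exactly one of $\mathrm{supp}(a)$ and $\mathrm{Pa}(j)$ would have $|d_k|\ge\beta$. The two sets are therefore equal, which proves part (b). ∎
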